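# Metastable States of Reciprocal Networks of Spiking Neurons with Synaptic Facilitation: an Energy Criterion and the Relaxation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the stochastic spiking neurons with facilitating synapses of André and Pouzat, arranged in a fixed number of excitatory populations whose sizes and thresholds are proportional to $N$. When the connections are reciprocal, the asynchronous states are the critical points of an explicit Hopfield energy. We prove that, for all values of the rates, this energy decides the fate of every nondegenerate asynchronous state. The network stays near a local minimum for a time exponential in $N$, and it leaves a small neighborhood of any other such state within a time $O(\log N)$. The reason is a sign property of the linear response of a neuron, which excludes oscillatory instabilities. The criterion fails on a directed ring.

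We then find the time needed to relax, from a small neighborhood of such a minimum, to the quasi-stationary distribution of that neighborhood. There is a total variation cutoff at $\log N/(2\min(g,h))$, where $g$ and $h$ are explicit single-neuron and collective rates. From a typical initial state the headcounts relax in bounded time, while the individual neurons keep a trace of that state for a time $\log N/(2g)+O(1)$. All results are local: we make no claim about attractors far from the asynchronous states.

## 1 Introduction

### 1.1 The neurobiological question

While an animal holds a cue in memory, some of its prefrontal neurons keep firing at a steady rate. Wang et al. [18] found in that area a class of excitatory cells whose synapses facilitate and whose connections are often reciprocal. Following [10], André and Pouzat [2] built a stochastic model of one fully connected group of such cells, and proposed that sustained activity is a metastable state of this model. To store several items, several groups must interact. One then needs to know which patterns of activity last.

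For rate units with symmetric weights the answer is classical: the stable patterns are the local minima of an energy [6, 13]. There is no general reason for this to hold for spiking neurons. Their rates satisfy similar fixed point equations, but stability depends on a transcendental characteristic equation [1], and oscillations can appear even in a single excitatory population [8]. The neuron of [2] looks like a poor candidate, since its climb to threshold acts as a delay and makes it resonate.

Our first result is that the energy criterion nevertheless holds, at every nondegenerate asynchronous state of a reciprocal network of these neurons. We show that their linear response has a nonpositive imaginary part at all positive frequencies, whatever the rates. In control theory such systems are called *negative imaginary*, and the stability of their interconnections is decided at zero frequency [15]. We borrow that idea. What is new is that a spiking neuron with facilitation has this property.

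### 1.2 Metastability and relaxation

In the pathwise sense of [4], a metastable system first thermalizes and then leaves after a memoryless time. André and Pouzat identify the thermalized state with a quasi-stationary distribution (QSD). They point out that their argument lacks a proof that relaxation to the QSD is much faster than extinction. Our second result gives the relaxation time with its exact constant, for the QSD attached to a neighborhood of a minimum and for initial states in that neighborhood.

Löcherbach and Monmarché [16] proved exponential exit laws for a different one-population model, under conditions on its parameters. Chan-ashing and Cormier [5] derive metastable confinement from linear stability for McKean–Vlasov particle systems, and [7] studies large networks with short-term plasticity. Cutoff is known for some population chains of fixed dimension [3]. Here the number of states of one neuron grows with $N$. We know of no earlier energy criterion, or cutoff theorem, for a stochastic spiking network with facilitating synapses.

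Without loss of facilitation, a single population is a projection of the bottom-to-top card shuffle [11, 14]. This suggested two of our tools. Revealing the trajectories of some particles and bounding the entropy of the next one is a method of Morris, Rogaway and Stegers [17], recently used for cutoff by Defant [9]. Our lower bounds adapt the eigenfunction method of Wilson [19].

### 1.3 Overview

Section 2 defines the model and Section 3 states the results. Section 4 studies the linear response. Section 5 splits the dynamics into a linear part and a remainder. Section 6 proves the energy criterion, and Section 7 treats relaxation to the QSD.

## 2 Definition of the model

### 2.1 The network

Fix an integer $P$, positive constants $n_p,\alpha_p,\beta_p,\lambda_p$ for $1\le p\le P$, and a $P\times P$ matrix $J$ of nonnegative integers. Population $p$ has $N_p=\lfloor n_pN\rfloor$ neurons and threshold $\theta_p=\lfloor\alpha_pN\rfloor$. Each of its neurons has a potential $u\in\{0,\dots,\theta_p\}$ and a facilitation state $f\in\{0,1\}$. The neuron is *active* if $u=\theta_p$ and *quiescent* otherwise. The transitions are as follows.

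- **Loss of facilitation.** The variable $f$ goes from 1 to 0 at rate $\lambda_p$.
- **Spike.** An active neuron jumps to $(u,f)=(0,1)$ at rate $\beta_p$. The spike is *efficient* if $f=1$ just before it.
- **Transmission.** An efficient spike in population $q$ adds $J_{pq}$ to the potential of every other neuron of population $p$. Potentials are truncated at $\theta_p$.

We write $X_t$ for the configuration of the labelled neurons. The aggregated process $Z_t$ records the *headcounts*, that is, the number of neurons of each population in each state. The network is *reciprocal* if $J$ is symmetric. The model of [2] is the case $P=n_1=J_{11}=1$.

We drop the index $p$ when only one population is concerned, and we put $\kappa=\beta+\lambda$. The letters $C,c$ denote positive constants independent of $N$, and $N$ is always large. A law is *symmetric* if it is invariant under permutations inside each population.

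### 2.2 Asynchronous states and their energy

Under a constant input $NI$ per unit time, a neuron needs the time $\tau=\alpha/I$ to reach threshold. The *free neuron* is the corresponding process $(s,f)\in[0,\tau]\times\{0,1\}$. Its *phase* $s$ increases at unit speed until it reaches $\tau$. From there it jumps to $(0,1)$ at rate $\beta$, and facilitation is lost at rate $\lambda$ throughout. Put
$$a=\frac1{1+\beta\tau},\qquad m=\frac{\beta a e^{-\lambda\tau}}{\kappa}.$$
The stationary law $\pi$ has masses $m$ at $(\tau,1)$ and $a-m$ at $(\tau,0)$. On $[0,\tau)$ it has densities $\beta ae^{-\lambda s}$ for $f=1$ and $\beta a(1-e^{-\lambda s})$ for $f=0$.

The population emits efficient spikes at rate $NF_p(I)$, where $F_p(I)=n_p\beta_pm_p$. This function is smooth and strictly increasing, with $F_p(0+)=0$. An *asynchronous state* is a vector $R\in(0,\infty)^P$ such that
$$R_p=F_p(I_p),\qquad I=JR .$$
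When $J$ is symmetric, these are the critical points of the *energy*
$$\mathcal E(R)=\sum_p\int_0^{R_p}F_p^{-1}(r)\,dr-\frac12\,R\cdot JR .$$

From now on we fix an asynchronous state, and with it $\tau_p$ and $\pi_p$. We describe a neuron of the network by its phase $s=\tau_pu/\theta_p$ and by $f$. If $\nu_p$ is the empirical law of population $p$ in the configuration $x$, put
$$V(x)=\max_{p,f}\ \sup_{A\text{ interval}}\big|\nu_p(A\times\{f\})-\pi_p(A\times\{f\})\big| .$$
The *well* of radius $\delta$ is $\mathcal W_\delta=\{V\le\delta\}$, and $T_\delta$ is the exit time from it. There are configurations with $V\le C/N$.

### 2.3 Two relaxation rates

For each population define
$$G(w)=\int_0^\tau e^{-ws}ds,\qquad H(w)=\frac{\kappa\,G\,(w+\kappa+\lambda\beta G)}{(w+\kappa)(1+\beta G)} .$$
We shall see that $H$ is the relative response of the output of the population to its input. Let $D(w)=\operatorname{diag}(R_pH_p(w)/I_p)$ and
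$$\chi_0(w)=\prod_p(w+\kappa_p)(1+\beta_pG_p(w)),\qquad \chi(w)=\chi_0(w)\det\big(\mathrm{Id}-D(w)J\big).$$
Both functions are entire of exponential type, and both are equivalent to $w^P$ at infinity in every right half-plane. Hence each has zeros, and only finitely many in any right half-plane.

Let $-g$ and $-h$ be the largest real parts of a zero of $\chi_0$ and of $\chi$, respectively. We always have $g>0$. Indeed $w(1+\beta G)=w+\beta-\beta e^{-w\tau}$, and $|w+\beta|>\beta$ when $\operatorname{Re}w\ge0$ and $w\ne0$.

## 3 Main results

**Theorem 3.1.** *Let the network be reciprocal, and let $R$ be an asynchronous state at which the Hessian of $\mathcal E$ is invertible. For every small enough $\delta>0$ the following holds.*

1. *If $R$ is a local minimum of $\mathcal E$, then $h>0$, and there are $\delta',c>0$ such that $\mathbb P_x(T_\delta>e^{cN})\ge1-e^{-cN}$ for all $x\in\mathcal W_{\delta'}$.*
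2. *Otherwise there is $K$ such that $\max_x\mathbb P_x(T_\delta>K\log N)\to0$.*

Suppose now that $h>0$, and fix a small $\delta$. The generator of $X$ killed at $T_\delta$ has a Perron–Frobenius eigenvalue $-\gamma_N$. Let $\mu_N$ be any symmetric probability that is a left eigenvector for it. This is a QSD of the well. For the process without killing, put
$$d(x,t)=\|\mathbb P_x(X_t\in\cdot)-\mu_N\|_{\rm TV},$$
and let $\bar d(x,t)$ be the same distance for the headcounts.

**Theorem 3.2.** *Assume $h>0$, with $J$ not necessarily symmetric, and let $\delta$ be small enough. There are $c,\delta'>0$ such that the following holds.*

1. *Let $t_N=\log N/(2\min(g,h))$ and $0<\varepsilon<1$. Then*
$$\max_{x\in\mathcal W_\delta}d(x,(1-\varepsilon)t_N)\to1,\qquad \max_{x\in\mathcal W_\delta}\ \sup_{(1+\varepsilon)t_N\le t\le e^{cN}}d(x,t)\to0 .$$
*The same holds for $\bar d$, with $\log N/(2h)$ in place of $t_N$.*
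2. *Under $\mu_N$ the mean of $V$ is $O(N^{-1/2})$. If $V(x_N)=O(N^{-1/2})$ and $s_N\to\infty$ with $s_N=o(\log N)$, then $\bar d(x_N,s_N)\to0$, whereas*
$$d\Big(x_N,\frac{\log N}{2g}-s_N\Big)\to1,\qquad d\Big(x_N,\frac{\log N}{2g}+s_N\Big)\to0 .$$
3. *We have $\gamma_N\le e^{-cN}$. Uniformly over starting points in $\mathcal W_{\delta'}$, the variable $\gamma_NT_\delta$ converges in law to a mean one exponential.*

**One population.** In the model of [2], put $\eta=\lambda/\beta$ and $s=\beta\tau$. The asynchronous states solve
$$\alpha=\frac{s\,e^{-\eta s}}{(1+\eta)(1+s)},$$
which is the large $N$ limit of the moment closure equation of [2]. A solution is a nondegenerate minimum exactly when $\eta s(1+s)<1$. Moreover
$$\frac{\chi(w)}{w+\kappa}=1-\lambda G-\frac{\kappa\lambda\beta G^2}{w+\kappa}$$
is one minus the Laplace transform of a positive function of mass $\eta s(1+s)$. So $-h$ is the unique zero of $\chi$ in $(-\kappa,0)$.

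Either rate can be the smaller one. As $\eta s(1+s)\uparrow1$ with $\eta$ fixed, $h\to0$ while $g$ stays positive. On the other hand, $h\to\beta$ as $\lambda\to0$ with $\tau$ fixed, while $g/\beta$ is small when $s$ is large.

**Many states.** Take parameters for which one population has a nondegenerate minimum $R_+$. Place $P$ copies on a connected graph with adjacency matrix $A$. Let $J=M\,\mathrm{Id}+A$ and multiply the thresholds by $M$. The fixed point equation becomes $R=F(R+AR/M)$, where $F$ is extended smoothly by zero. For large $M$, the implicit function theorem continues each nonzero point of $\{0,R_+\}^P$ to a solution. This solution is positive by connectedness, and it has a positive definite Hessian. The network thus has at least $2^P-1$ states to which both theorems apply.

## 4 The linear response

**Lemma 4.1.** *The function $H$ is analytic on $\operatorname{Re}w\ge0$ and tends to zero at infinity there. On $[0,\infty)$ it is positive and decreasing, and $H(0)=IF'(I)/F(I)$. If $\operatorname{Re}w\ge0$ and $\operatorname{Im}w>0$, then either $H(w)=0$ or $\operatorname{Im}H(w)<0$.*

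**Proof:** The first claims follow from $g>0$, from the factorization
$$H=\kappa\,\frac G{1+\beta G}\Big(1+\frac{\lambda\beta G}{w+\kappa}\Big),$$
and from $H(0)=\lambda\tau+\beta\tau/(1+\beta\tau)$.

For the last claim, rescale time so that $\beta=1$ and $\kappa=1+\lambda$. Let $w=i\omega$ with $\omega>0$ and $G(w)\neq0$. Then $\zeta=1/G$ equals $x+i\omega/2$, where $x=\frac\omega2\cot\frac{\omega\tau}2$ is real, and
$$H=\kappa\,\frac{\zeta(\kappa+i\omega)+\lambda}{\zeta(1+\zeta)(\kappa+i\omega)} .$$
Multiply the numerator by the conjugate of the denominator. The imaginary part of the product is $-\omega S/2$, where
$$\begin{aligned}S&=\Big(x^2+\frac{\omega^2}4\Big)(\kappa^2+\omega^2)+\lambda\Big(2x^2+2x-\frac{\omega^2}2+\kappa+2\kappa x\Big)\\
&=\Big[(\kappa^2+2\lambda)x^2+2\lambda(1+\kappa)x+\lambda\kappa\Big]+\omega^2\Big(x^2+\frac{1+\lambda^2}4\Big)+\frac{\omega^4}4 .\end{aligned}$$
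The reduced discriminant of the bracket is
$$\lambda^2(1+\kappa)^2-\lambda\kappa(\kappa^2+2\lambda)=-\lambda(1+\lambda+\lambda^2)<0 .$$
Hence $S>0$, which proves the claim on the imaginary axis. The harmonic function $\operatorname{Im}H$ is therefore nonpositive on the boundary of the first quadrant and vanishes at infinity. By the maximum principle it is negative inside. $\square$

**Proposition 4.2.** *If $J$ is symmetric, every zero of $\chi$ with $\operatorname{Re}w\ge0$ is real. If the Hessian of $\mathcal E$ is positive definite, there is no such zero. If it is invertible but not positive definite, then $\chi(0)\ne0$ and $\chi$ has a positive zero.*

**Proof:** In this half-plane $\chi_0\neq0$, so a zero of $\chi$ gives a vector $u\ne0$ with $u=D(w)Ju$. Put $v=Ju$. Then
$$\sum_pD_{pp}(w)|v_p|^2=\bar u\cdot Ju$$
is real. If $\operatorname{Im}w>0$, Lemma 4.1 forces every term on the left to vanish, so $u=Dv=0$, a contradiction. The case $\operatorname{Im}w<0$ follows by conjugation.

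For real $w\ge0$, the zeros are the points where the symmetric matrix $D(w)^{-1}-J$ is singular. At $w=0$ this matrix is the Hessian of $\mathcal E$. It increases with $w$, and its smallest eigenvalue tends to infinity. The remaining claims follow. $\square$

Reciprocity cannot be dropped.

**Proposition 4.3.** *There are identical populations on a ring, and a vector $R$, with the following property. For $J_{p,p\pm1}=1$, $R$ is a nondegenerate local minimum of $\mathcal E$. For $J_{p,p-1}=2$, $R$ is still an asynchronous state, but $\chi$ has a zero with positive real part and none on the imaginary axis. (All other entries of $J$ are zero.)*

By Proposition 6.2 below, the directed ring leaves this state within a time $O(\log N)$.

**Proof:** Take $n=\beta=1$ and $\cot(\tau/2)=-2$. At $\lambda=0$ the formula above gives $|H(i)|=2$ and $H(0)<1$. Fix $\lambda>0$ so small that $|H(i)|>1>H(0)$, and put $R_p=m$ and $\alpha=2\tau m$. On the reciprocal ring the Hessian is $2\,\mathrm{Id}/H(0)-J$, which is positive definite.

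On the directed ring, $\chi=\chi_0(1-H^P)$. The function $|H|$ takes the value 1 somewhere in the open right half-plane. Since $H$ is an open map, its values there include a $P$-th root of unity for every large $P$. On the imaginary axis, $|H|=1$ at finitely many points only, and $H\ne1$ at these points by Lemma 4.1. Any large prime $P$ therefore works. $\square$

## 5 Cutting the dynamics into a linear part and a remainder

### 5.1 The noise

For each population, let $a_t$, $m_t$ and $\varphi_t$ be the fractions of neurons that are active, active and facilitated, and facilitated. Put
$$I_{p,t}=\sum_qJ_{pq}\beta_q\frac{N_q}N\,m_{q,t}.$$
A hat denotes the deviation from the value in the asynchronous state, and all deviations are set to zero for $t<0$. Let $L=1+3\max_p\tau_p$.

Attach an independent exponential *mark* of rate $\lambda$ to each spike and to each initially facilitated neuron. The mark is the time for which facilitation lasts, unless the neuron spikes again first. For $j\in\mathbb N$, consider the following quantities, with all times in $[j-L,j+1]\cap[0,\infty)$:

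- the compensated number of efficient spikes, of inefficient spikes, or of facilitation losses in an interval;
- the compensated number of spikes in an interval whose marks have not expired at a time $t$;
- if $j\le L$, the centered number of marks not expired at time $t$ among the first $i$ initially facilitated neurons, ordered by potential.

Take the largest absolute value over all populations and parameters, add 1, divide by $N$, and cap the result at 1. Call this $\xi_j$.

**Lemma 5.1.** *We have $\mathbb P_x(\xi_j>r)\le Ce^{-cNr^2}$, uniformly in $x$, $j$ and $r$.*

**Proof:** We may assume $N^{-1/2}\le r\le1$, and that the intervals begin at the start of the window. After division by $N$, each quantity is then a function of at most two bounded parameters, one of which may be $i/N$. It is the difference between a function that is monotone in each parameter and a Lipschitz function.

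Its increment between neighboring points of a grid of mesh $2^{-l}$ is the final value of a martingale with jumps at most $1/N$ and bracket at most $C2^{-l}/N$. If $2^{-l}\ge r$, Bernstein's inequality shows that this increment exceeds $r2^{-l/4}$ with probability at most $2\exp(-cNr^22^{l/2})$. Sum over the $O(4^l)$ increments and over these values of $l$. Outside an event of probability $Ce^{-cNr^2}$, the quantity is $O(r)$ on the finest grid. Monotonicity extends the bound to all parameters. $\square$

### 5.2 The linearized equations

Fix $\Lambda>0$ and a small $\delta_0$. Let $y_t\in\mathbb R^{3P}$ collect the deviations $(\hat a_t,\hat m_t,\hat\varphi_t)$. Let $V_n$ be the supremum of $V(X_t)$ over $t\in[n,n+1]$ with $t<T_{\delta_0}$, and put
$$Q_n=V(x)e^{-\Lambda n}+\sum_{j\le n}e^{-\Lambda(n-j)}(\xi_j+V_j^2).$$

**Lemma 5.2.** *There is a matrix kernel $\mathcal K$ on $[0,\infty)$, with $|\mathcal K(t)|\le Ce^{-\Lambda t}$, such that for $t\in[n,n+1]$ and $t<T_{\delta_0}$,*
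$$y_t=\int_0^t\mathcal K(t-r)y_r\,dr+O(Q_n),\qquad V(X_t)\le C\sup_{t-L\le r\le t}|y_r|+CQ_n .$$
*Its Laplace transform $\tilde{\mathcal K}$ is $O(1/|w|)$ for $\operatorname{Re}w\ge-\Lambda/2$, and $\det(\mathrm{Id}-\tilde{\mathcal K})=\chi(w)/(w+\Lambda)^P$. The constants do not grow when $\delta_0$ decreases.*

**Proof:** Before $T_{\delta_0}$ we have $I_r\ge I/2$. For $0\le s\le\tau$, define $\sigma=\sigma_t(s)$ by $\int_\sigma^tI_r\,dr=Is$. Then $t-\sigma\le2\tau$. We claim that, up to errors $O(\xi_n+V(x)\mathbf 1_{t\le L})$,
$$\nu_t([0,s)\times\{0,1\})=\beta\int_\sigma^ta_r\,dr,\qquad \nu_t([0,s)\times\{1\})=\beta\int_\sigma^ta_re^{-\lambda(t-r)}dr. \tag{1}$$
We may assume that $\xi_n$ is small.

A neuron that spiked at time $r\geq0$ has phase $I^{-1}\int_r^tI_{r'}dr'+O(\xi_n)$ at time $t$, until it reaches threshold. So a spike later than $\sigma+C\xi_n$ is the last spike of its neuron, and that neuron has phase below $s$. A neuron whose last spike is earlier than $\sigma-C\xi_n$ has phase at least $s$. The spikes in between contribute $O(\xi_n)$. This gives the part of (1) with $r\ge0$.

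A neuron that has not yet spiked has phase below $s$ when its initial phase is below $-\sigma+O(\xi_n)$. Up to the stated error, these neurons contribute $\beta a\,(-\sigma)^+$ and $\beta a\int_0^{(-\sigma)^+}e^{-\lambda(r+t)}dr$. This is the part of (1) with $r<0$, and the claim is proved.

The definition of $\sigma$ gives
$$t-\sigma-s=-I^{-1}\int_0^s\hat I_{t-r}\,dr+O(Q_n).$$
Together with (1), this proves the bound on $V$. For $s=\tau$ the left sides of (1) are $1-a_t$ and $\varphi_t-m_t$. Also, $\varphi_t$ has drift $\beta(a_t-m_t)-\lambda\varphi_t$. Expanding to first order, we obtain, up to $O(Q_n)$,
$$\begin{aligned}
\hat a_t&=-\beta\int_0^\tau\hat a_{t-r}\,dr+\frac{\beta a}I\int_0^\tau\hat I_{t-r}\,dr,\\
\hat m_t&=\hat\varphi_t-\beta\int_0^\tau e^{-\lambda r}\hat a_{t-r}\,dr+\frac{\kappa m}I\int_0^\tau\hat I_{t-r}\,dr,\\
\hat\varphi_t&=\int_0^te^{-\Lambda(t-r)}\big[(\Lambda-\lambda)\hat\varphi_r+\beta(\hat a_r-\hat m_r)\big]dr .
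\end{aligned}$$
Substitute the third line into the second, and use $\hat I_p=\sum_qJ_{pq}n_q\beta_q\hat m_q+O(1/N)$. This defines $\mathcal K$. The substitution does not change the determinant.

Take Laplace transforms, and first regard $\hat I$ as given. The $3\times3$ system of one population has determinant $(1+\beta G)(w+\kappa)/(w+\Lambda)$, and its solution satisfies
$$(w+\kappa)\hat m=\frac{\kappa m}I\,G\Big[\frac{\beta e^{-w\tau}}{1+\beta G}+w+\lambda\Big]\hat I .$$
Since $e^{-w\tau}=1-wG$, this reads $\hat m/m=H\hat I/I$. Closing the loop multiplies the determinant by $\det(\mathrm{Id}-DJ)$. $\square$

Suppose that $\chi$ has no zero in the strip $-\varepsilon_-\le\operatorname{Re}w\le\varepsilon_+$, where $0<\varepsilon_-<\Lambda/2$ and $\varepsilon_+>0$. Let $\Gamma$ be the inverse Fourier transform of
$$\tilde{\mathcal K}+(\mathrm{Id}-\tilde{\mathcal K})^{-1}\tilde{\mathcal K}^2 .$$
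The second term is analytic and $O(|w|^{-2})$ in the strip. Moving the line of integration gives $|\Gamma(t)|\le Ce^{-\varepsilon_-t}$ for $t>0$ and $|\Gamma(t)|\le Ce^{-\varepsilon_+|t|}$ for $t<0$. If $\chi$ has no zero to the right of the strip either, then $\Gamma$ vanishes for $t<0$. For $T<T_{\delta_0}$, taking Fourier transforms gives
$$y\mathbf 1_{[0,T]}=e+\Gamma*e,\qquad\text{where } e=y\mathbf 1_{[0,T]}-\mathcal K*(y\mathbf 1_{[0,T]}). \tag{2}$$
Here $e$ vanishes at negative times, is $O(Q_n)$ on $[n,n+1]\cap[0,T]$, and is $O(e^{-\Lambda(t-T)})$ after $T$.

### 5.3 Approximate eigenfunctions

In the next lemma, $M$ is a martingale with jumps $O(1/N)$ whose bracket grows at rate $O(1/N)$. The process $\mathcal R$ has expected variation $O(1/N)$ per unit time.

**Lemma 5.3.** *(a) Let $w\ne0$ be a zero of $\chi$. There is a function $\Psi$ of the headcounts, with $|\Psi|\le CV$, such that $\Psi_t=\Psi(X_t)$ satisfies*
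$$d\Psi_t=w\Psi_t\,dt+O(V(X_t)^2)\,dt+dM_t+d\mathcal R_t .$$
*For each small $\varepsilon$, some $x$ has $V(x)\le2\varepsilon$ and $|\Psi(x)|\ge c\varepsilon$. As $N\to\infty$ and $V\to0$, the growth rate of the bracket of $\sqrt N(\operatorname{Re}M,\operatorname{Im}M)$ converges to a constant matrix. This matrix is nonzero if $\operatorname{Re}w>0$.*

*(b) Let $w$ be a zero of $\chi_0$, and let $V(x)$ be small. There is a function $\Psi$ with $\Psi(x)\ge c$, with $\mathbb E|\Psi|^2\le C/N$ under every symmetric law, and such that*
$$d\Psi_t=w\Psi_t\,dt+O(V(X_t))\,dt+dM_t+d\mathcal R_t .$$

**Proof:** Let $\mathcal A$ be the generator of the free neuron. Write $\partial\psi$ for the derivative in $s$ when $s<\tau$, and put $\partial\psi=0$ at $s=\tau$. For smooth functions $\psi=\psi_p$ and bounded weights $b_i$, Dynkin's formula gives
$$d\Big(\frac1N\sum_ib_i\psi(X_t(i))\Big)=\frac1N\sum_ib_i\Big[\mathcal A\psi+\frac{\hat I_t}I\partial\psi\Big](X_t(i))\,dt+dM_t+d\mathcal R_t. \tag{3}$$
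Indeed, events occur at rate $O(N)$ and each changes the normalized sum by $O(1/N)$. The term $\mathcal R$ collects the rounding errors, the Taylor remainders, and the truncation at threshold. Truncation costs $O(N^{-2})$ each time a neuron becomes active.

We use the functions
$$\psi(s,f)=Ae^{w(s-\tau)}+fBe^{(w+\lambda)(s-\tau)},\qquad\text{with}\quad (1+\beta G)\,wA=\beta e^{-(w+\lambda)\tau}B. \tag{4}$$
A direct computation gives
$$\mathcal A\psi=w\psi-(w+\kappa)B\,\mathbf 1_{(\tau,1)},\qquad \pi(\partial\psi)=\beta aG\big[wA+e^{-\lambda\tau}(w+\lambda)B\big].$$

(a) Let $\Psi=\sum_p(N_p/N)(\nu_p-\pi_p)(\psi_p)$. We have $\pi(\mathcal A\psi)=0$ and $(\nu-\pi)(\partial\psi)=O(V)$. So the drift in (3) is $w\Psi+O(V^2)$, up to rounding errors, provided that for every $q$
$$(w+\kappa_q)B_q=\beta_q\sum_pJ_{pq}\frac{n_p}{I_p}\pi_p(\partial\psi_p). \tag{5}$$
Equations (4) and (5) form a linear system in the $2P$ unknowns $wA_p,B_p$. Eliminating $wA_p$ gives $\pi(\partial\psi)=m(w+\kappa)HB$ for generic $w$, so the determinant of the system is $\chi(w)$. Hence there is a nonzero solution, and some $\psi_p$ is not constant. Choose a point $y$ with $\psi_p(y)\ne\pi_p(\psi_p)$. Take for $x$ an approximation of $(1-\varepsilon)\pi_p+\varepsilon\delta_y$ in population $p$, and of $\pi_q$ in the others.

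The rates of the events divided by $N$, and the jumps of $\Psi$ multiplied by $N$, converge as $V\to0$. This gives the convergence of the bracket. If $\operatorname{Re}w>0$, then (4) shows that some $B_p\neq0$. The facilitation losses of active neurons alone then contribute $\sum_pn_p\lambda_pm_p|B_p|^2>0$ to the trace of the limit.

(b) In some population $p$, either $1+\beta G(w)=0$ or $w=-\kappa$. In the first case take $(A,B)=(1,0)$. In the second take $B=1$ and solve (4) for $A$. In both cases $\psi$ is not constant and $\mathcal A\psi=w\psi$.

Let $b_i$ be $\overline{\psi(x_i)}$ minus its average over population $p$, and let $b_i=0$ in the other populations. Put $\Psi(x')=N^{-1}\sum_ib_i\psi(x'_i)$. Then $\Psi(x)$ is close to $n_p\operatorname{Var}_\pi\psi$. The second moment bound follows from $\sum_ib_i=0$, and the equation follows from (3). $\square$

## 6 Staying and leaving

Theorem 3.1 follows from Proposition 4.2 and the next two propositions.

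**Proposition 6.1.** *Assume $h>0$. There is $\delta_1>0$ such that, for every $h'\in(0,h)$, the following holds with constants depending on $h'$. If $V(x)\le\delta_1$, then outside an event of probability $e^{-cN}$,*
$$V(X_t)\le CV(x)e^{-h't}+\zeta_{\lfloor t\rfloor}\qquad\text{for all }t\le e^{cN},$$
*where the random variables $\zeta_n$ satisfy $\mathbb P(\zeta_n>r)\le Ce^{-cNr^2}$ for all $r>0$.*

**Proof:** Take $\Lambda=2h$ and $h'<h''<h$. Apply (2) with $\varepsilon_-=h''$, use Lemma 5.2, and bound $V_j^2$ by $\delta_0V_j$. This gives
$$V_n\le U_n:=CV(x)e^{-h''n}+C\sum_{j\le n}e^{-h''(n-j)}(\xi_j+\delta_0V_j).$$
Thus $U_n\le e^{-h''}U_{n-1}+C\xi_n+C\delta_0U_n$. If $\delta_0$ is small, it follows that $U_n\le e^{-h'}U_{n-1}+2C\xi_n$. The required inequality therefore holds until $T_{\delta_0}$, with
$$\zeta_n=2C\sum_{j\le n}e^{-h'(n-j)}\xi_j .$$
The tail of $\zeta_n$ follows from Lemma 5.1 and the triangle inequality for the sub-Gaussian norm.

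A jump increases $V$ by at most $C/N$, because the preimage of an interval of phases under an input is again an interval. Suppose that $V(x)$ is small enough and that $\zeta_n\le\delta_0/4$ for all $n\le e^{cN}$. Then no exit occurs before $e^{cN}$. By a union bound, the condition on the $\zeta_n$ fails with probability at most $e^{-cN}$ if $c$ is small.

So far $\delta_1$ depends on $h'$. Fix the value obtained for $h'=h/2$. From that well the process enters any smaller well in bounded time, outside an event of probability $e^{-cN}$. The Markov property extends the result to every $h'$. $\square$

**Proposition 6.2.** *Suppose that $\chi$ has no zero on the imaginary axis, and has a zero $w$ with $\operatorname{Re}w>0$. For small $\delta$ there is $K$ such that $\max_x\mathbb P_x(T_\delta>K\log N)\to0$.*

**Proof:** We show that a trajectory which stays in the well must come very close to its center, and that the noise then pushes it away.

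Take $\Lambda=1$ and $\delta_0=\delta$. Choose $\varepsilon<1/2$ such that no zero of $\chi$ has real part in $[-\varepsilon,\varepsilon]$. Let $T$ be the largest multiple of 3 below $K\log N$. On $\{T_\delta>T\}$, formula (2) and Lemma 5.2 give, for $n<T$,
$$V_n\le Ce^{-\varepsilon n}+Ce^{-\varepsilon(T-n)}+C\sum_{j<T}e^{-\varepsilon|n-j|}(\xi_j+\delta V_j).$$
Put $\Theta_n=e^{-\varepsilon n/2}+e^{-\varepsilon(T-n)/2}+\max_{j<T}\xi_j$. Then $\sum_{j<T}e^{-\varepsilon|n-j|}\Theta_j\le C\Theta_n$. Hence the maximum of $V_n/\Theta_n$ is at most $C$ plus $C\delta$ times itself, and it is bounded if $\delta$ is small. Take $K$ large and use Lemma 5.1. Outside an event of probability $o(1)$, the event $\{T_\delta>T\}$ implies
$$V(X_t)\le N^{-2/5}\qquad\text{for }T/3\le t\le2T/3. \tag{6}$$

Integrate the equation of Lemma 5.3(a) over this interval, with the factor $e^{-w(t-T/3)}$. For $K$ large, on the event (6) we obtain
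$$\sqrt N\,\Psi_{T/3}+\sqrt N\int_{T/3}^{2T/3}e^{-w(t-T/3)}dM_t=o(1)\quad\text{in probability}. \tag{7}$$

Stop $\sqrt NM$ when the bound in (6) first fails, and continue it by an independent Brownian motion with the limiting covariance. This changes nothing on the event (6). By the martingale central limit theorem, conditionally on the past at time $T/3$, the second term of (7) now converges to a nonzero centered Gaussian variable. The convergence is uniform in that past. The limit has no atom, and the first term of (7) is determined by the past. So (6) has probability $o(1)$. $\square$

## 7 Quasi-stationary distribution

In this section $h>0$, $\delta\le\delta_1$, and $P_t$ is the semigroup without killing.

By Proposition 6.1 there are a smaller well and a bounded time $T$ with the following property. Started in the smaller well, the process is back in it at time $T$, without having left $\mathcal W_\delta$, with probability at least $1-e^{-cN}$. Hence $\gamma_N\le e^{-cN}$, after reducing $c$. Since $\mu_NP_t\ge e^{-\gamma_Nt}\mu_N$, we have
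$$\|\mu_NP_t-\mu_N\|_{\rm TV}\le\gamma_Nt. \tag{8}$$
Taking $t=\log^2N$ and using Proposition 6.1 gives $\mu_N(V)\le CN^{-1/2}$. By (8), it also suffices to prove each upper bound of Theorem 3.2 at a single time.

### 7.1 Forgetting the headcounts

**Lemma 7.1.** *For each $M$ there is $c_M>0$ such that, if $V(z),V(z')\le M/\sqrt N$, the laws of $Z_{L+1}$ started from $z$ and from $z'$ are at distance at most $1-c_M$.*

**Proof:** We run $Z$ from $z$ and build a process $Z'$ from $z'$ that imitates it at a bounded cost in entropy. In each population, let $S$ and $U$ count the active neurons with and without facilitation.

The process $Z'$ copies every spike of $Z$, with its type and population, and every facilitation loss of an active neuron. The two neurons that make a copied spike share their mark as long as they are quiescent. The initially quiescent neurons have independent marks in the two copies. With probability tending to one, they have all become active by time $L$. From then on the quiescent parts of $Z$ and $Z'$ coincide.

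Up to time $L$, the differences $S-S'$ and $U-U'$ change only when initially quiescent neurons become active. Those of initial potential $u$ do so at the same time $t_u$ in both copies, and $t_u$ is monotone in $u$. The difference between the numbers of such arrivals is always $O(M\sqrt N)$.

The number of facilitated arrivals in one copy is the sum of $e^{-\lambda t_u}$ over the initially facilitated neurons that have arrived, plus a martingale of variance $O(N)$. To see this, reveal each mark only upon arrival. By summation by parts, the sums for the two copies differ by $O(M\sqrt N)$. Doob's inequality now gives $K_1$ such that, with probability at least $0.9$,
$$|S-S'|+|U-U'|\le K_1\sqrt N\qquad\text{on }[0,L]\text{, in all populations}.$$

During $[L,L+1]$ we have $S+U=S'+U'$, and we correct $S'$. While $S'>S$, the active neurons of $Z'$ suffer extra losses at total rate $K_2\sqrt N$. While $S'<S$, the process $Z'$ skips each loss of an active neuron with probability $K_2/\sqrt N$. For $K_2$ large, the gaps close by time $L+1$ with high probability.

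We abandon the imitation, and give $Z'$ its true rates, if the bound $K_1\sqrt N$ fails or if $Z$ leaves a small fixed well. By Proposition 6.1, $Z_{L+1}=Z'_{L+1}$ with probability at least $1/2$.

Only $3P$ intensities of $Z'$ have been altered. Each altered intensity $\ell$ differs by $O(\sqrt N)$ from the true one $\ell'$, and $\ell'\ge cN$. By Girsanov's formula and Jensen's inequality, the relative entropy of the law of $Z'$ with respect to $\mathbb P_{z'}$ is at most
$$\mathbb E\int_0^{L+1}\sum\frac{(\ell-\ell')^2}{\ell'}\,dt\le C_M .$$
If $\mathbb P_z(Z_{L+1}\in B)\ge3/4$, then $Z'_{L+1}\in B$ with probability at least $1/4$. The entropy inequality then gives $\mathbb P_{z'}(Z_{L+1}\in B)\ge e^{-4(C_M+\log2)}$. This proves the lemma. $\square$

**Proposition 7.2.** *For $x\in\mathcal W_\delta$ and $t\le N$, we have $\bar d(x,t)\le C(1+\sqrt N\,V(x))e^{-ct}+e^{-cN}$.*

**Proof:** We use the argument of [12]. By Proposition 6.1 there are $T\ge L+1$ and $C_1$ such that, for $z\in\mathcal W_\delta$,
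$$\mathbb E_z\sqrt N\,V(Z_T)\le\tfrac12\sqrt N\,V(z)+C_1,\qquad\mathbb P_z(Z_T\notin\mathcal W_\delta)\le e^{-cN}.$$
Observe the chain at multiples of $T$, and send it to a minimizer of $V$ whenever it is found outside the well.

Put $\Sigma=\sqrt N(V(z)+V(z'))$ and $M=8C_1$, and consider the distance $\mathbf 1_{z\ne z'}(1+\varepsilon\Sigma)$. If $\Sigma>M$, its mean after one step is at most $1+\frac34\varepsilon\Sigma$ under any coupling. If $\Sigma\le M$, the optimal coupling gives at most $1-c_M+6\varepsilon C_1$. With $\varepsilon=c_M/(12C_1)$, the distance contracts by a fixed factor in both cases. Start the second copy from $\mu_N$, and use (8) and $\mu_N(V)\le CN^{-1/2}$. $\square$

### 7.2 Forgetting the labels

**Proposition 7.3.** *Fix $b\in(0,1/4)$ and $K$. If $V(x)\le N^{-2b}$ and $\log N/(4g)\le t\le K\log N$, then the law of $X_t$ is within $C\sqrt Ne^{-gt}+o(1)$ of its symmetrization.*

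**Proof:** By the triangle inequality it suffices to symmetrize one population, whose neurons we number $1,\dots,N_p$. Outside an event of probability $N^{-10}$, we have $V(X_r)\le N^{-b}$ for all $r\le\log^2N$.

*Step 1: hiding $k$ labels.* Let $z_t(y)$ be the number of neurons among $1,\dots,k$ that are in state $y$. Let $\mathcal G_t$ be generated by the paths, up to time $t$, of $z$ and of all the other neurons. Let $v$ be a signed measure of total mass zero carried by the support of $z_0$. Put $\rho=v/z_0$ and
$$v_t(y)=\mathbb E\Big[\sum_{i\le k}\rho(x_i)\mathbf 1_{X_t(i)=y}\,\Big|\,\mathcal G_t\Big].$$

When an observed transition moves one hidden neuron out of a state, each hidden neuron in that state is equally likely to be the one. So $v_t$ obeys the following rule. Each of $k$ unlabelled tokens carries a value, initially given by $\rho$, and takes it along when it moves. After each move, the values of the tokens in a common state are replaced by their average. Then $v_t(y)$ is the total value in state $y$.

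In particular, the observed process together with $v_t$ is Markov. The two norms
$$|v_t|=\sum_y|v_t(y)|,\qquad\|v_t\|^2=\sum_y\frac{v_t(y)^2}{z_t(y)}$$
are nonincreasing, and $|v_t|^2\le k\|v_t\|^2$.

*Step 2: the chain rule.* Let $v^{(k)}=\delta_{x_k}-z_0/k$. Then $|v^{(k)}|\le2$ and $\|v^{(k)}\|\le1$. The conditional law of $X_t(k)$ given $\mathcal G_t$ is $v^{(k)}_t+z_t/k$. Let $p_t$ be the largest probability that two given neurons of the population have not been in the same state by time $t$. For any $k_0$, the distance to the symmetrization is at most
$$k_0\,p_t+\Big(\frac12\sum_{k>k_0}k\,\mathbb E\|v^{(k)}_t\|^2\Big)^{1/2}. \tag{9}$$

Indeed, two neurons can be exchanged after they meet, so a transposition moves the law by at most $p_t$. Symmetrizing the first $k_0$ labels therefore costs at most $k_0p_t$. To compare the resulting law with the full symmetrization, reveal the headcounts and the other populations, and then the neurons $N_p,N_p-1,\dots,k_0+1$. Under the symmetrized law, neuron $k$ has conditional law $z_t/k$. By convexity, its contribution to the relative entropy is at most the mean $\chi^2$ divergence of $v^{(k)}_t+z_t/k$ from $z_t/k$. This equals $k\,\mathbb E\|v_t^{(k)}\|^2$. Pinsker's inequality gives (9).

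*Step 3: one and two neurons.* Start a free neuron at $(\tau,f)$. Its probabilities of being active, and of being at $(\tau,1)$, have Laplace transforms
$$\frac1{w(1+\beta G)}\qquad\text{and}\qquad\frac1{w+\kappa}\Big(f+\frac{\beta e^{-(w+\lambda)\tau}}{w(1+\beta G)}\Big).$$
The zeros of $1+\beta G$ are not real. They are simple, since the derivative of $w+\beta-\beta e^{-w\tau}$ at such a zero is $1+\tau(w+\beta)$. So all the poles are simple. Subtract a multiple of $1/(w+g+1)$ to make the transforms $O(|w|^{-2})$, and move the inversion line just to the left of $\operatorname{Re}w=-g$. This shows that both probabilities converge at speed $Ce^{-gt}$. Any other starting point reduces to these two after a delay of at most $\tau$.

Now start the network from any configuration with $V\le N^{-b}$. Build each neuron from its own Poisson clocks of rates $\beta$ and $\lambda$, and drive a free copy of it by the same clocks. The free copies are independent. By Proposition 6.1 and Lemma 5.1, outside an event of probability $N^{-10}$, the input over each interval of length $r\le L$ in $[0,\log^2N+L]$ is $N(Ir+O(N^{-b}))$.

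As long as a neuron and its copy spike together, they therefore become active at times that differ by $O(N^{-b})$. They can disagree about a spike, or about being active at a given time $t>\tau+1$, only if the $\beta$-clock rings in one of $O(\log^2N)$ predictable windows of length $O(N^{-b})$. Hence, for $y\in\{(\tau,0),(\tau,1)\}$, $i\ne j$ and $T_1\le t\le\log^2N$,
$$|\mathbb P(X_t(i)=y)-\pi(y)|\le Ce^{-gt}+N^{-b/2},\qquad|\operatorname{Cov}(\mathbf 1_{X_t(i)=y},\mathbf 1_{X_t(j)=y})|\le CN^{-b/2}. \tag{10}$$
We choose the constant $T_1$ so that the first bound is at most $\pi(y)/2$.

In particular, two neurons meet by time $T_1$ with probability bounded below. Iterating gives $p_t\le Ce^{-ct}+N^{-10}$. So there is $\iota>0$ such that $k_0=\lceil N^\iota\rceil$ makes the first term of (9) tend to zero.

*Step 4: contraction.* Let $k>k_0$, and start again from a configuration with $V\le N^{-b}$. Let $y$ be an active state and $t\ge T_1$. Since $\sum_i\rho(x_i)=0$, Jensen's inequality and (10) give
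$$\mathbb E\,v_t(y)^2\le Ce^{-2gt}|v|^2+C(1+kN^{-b/2})\|v\|^2 .$$
By Chebyshev's inequality, $z_t(y)\ge k\pi(y)/4$ outside an event of probability $C(1/k+N^{-b/2})$. On that event we use $\|v_t\|\le\|v\|$. Let $e_t$ be the contribution of the two active states to $\|v_t\|^2$. We have shown that
$$\mathbb Ee_t\le Ce^{-2gt}|v|^2/k+N^{-c}\|v\|^2 .$$

It remains to treat the quiescent states. Outside an event of probability $N^{-10}$, the input during $(t-L,t]$ exceeds $\theta$. Then each token that is quiescent at time $t$ was reset during this interval. Since its reset, it has been averaged only with other such tokens. Their contribution to $\|v_t\|^2$ is thus at most the sum of the squared values carried by the hidden spikes in $(t-L,t]$.

Hidden spikes leave an active state $y$ at rate $\beta z_r(y)$, and they carry the value $v_r(y)/z_r(y)$. So this sum has mean $\beta\int_{t-L}^t\mathbb Ee_r\,dr$. For $T_1+L\le t\le\log^2N$ we conclude that
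$$\mathbb E\|v_t\|^2\le Ce^{-2gt}|v|^2/k+N^{-c}\|v\|^2. \tag{11}$$

*Step 5: iteration.* Apply (11) to $v^{(k)}$ over successive intervals of length $T_1+L$, using $|v_t|\le2$. After a bounded number of intervals, $\mathbb E\|v_t\|^2\le C/k$.

Next use $|v_t|^2\le k\|v_t\|^2$. Over an interval of length $r$ with $T_1+L\le r\le c\log N/(2g)$, inequality (11) multiplies $\mathbb E\|v_t\|^2$ by at most $Ce^{-2gr}$. A bounded number of such intervals reaches the time $t$. Each restart adds at most $N^{-10}$, the probability that $V>N^{-b}$. Hence
$$k\,\mathbb E\|v_t^{(k)}\|^2\le Ce^{-2gt}+CN^{-9},$$
and (9) completes the proof. $\square$

### 7.3 Proof of Theorem 3.2

*Upper bounds.* For $x\in\mathcal W_\delta$ and $h'<h$, Proposition 6.1 gives $\mathbb E_xV(X_t)\le CN^{-1/2}$ at $t=\log N/(2h')$. Proposition 7.2 then gives the upper bound on $\bar d$ in part 1. It gives the one in part 2 directly.

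Since $\mu_N$ is symmetric, $d(x,t)$ is at most $\bar d(x,t)$ plus the distance between the law of $X_t$ and its symmetrization. So Proposition 7.3 gives the upper bound on $d$ in part 2. For part 1, first wait for the time $5b\log N/h$, after which $V\le N^{-2b}$ with probability tending to one. Then apply Proposition 7.3, with $b$ small in terms of $\varepsilon$.

*Lower bound for the headcounts.* Apply Lemma 5.3(a) to a zero with $\operatorname{Re}w=-h$. Start from the configuration $x$ it provides, with a small parameter $\varepsilon_0$. Proposition 6.1 with $h'=3h/4$ gives
$$V(X_r)^2\le C\varepsilon_0^2e^{-3hr/2}+2\zeta_{\lfloor r\rfloor}^2 .$$
Integrating the equation for $\Psi$, we find
$$|\Psi_t|\ge(c\varepsilon_0-C\varepsilon_0^2)e^{-ht}-O(N^{-1/2})\quad\text{in probability}.$$
Under $\mu_N$ we have $\Psi=O(N^{-1/2})$ in probability. Thus $\bar d(x,t)\to1$ whenever $\sqrt Ne^{-ht}\to\infty$.

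*Lower bound for the labels.* Let $V(x)=O(N^{-1/2})$, and apply Lemma 5.3(b) to a zero with $\operatorname{Re}w=-g$. By Proposition 6.1, for $t=O(\log N)$,
$$\mathbb E|\Psi_t-e^{wt}\Psi(x)|\le CN^{-1/2}.$$
Under $\mu_N$ we again have $\Psi=O(N^{-1/2})$ in probability. Thus $d(x,t)\to1$ whenever $\sqrt Ne^{-gt}\to\infty$. Since $d\ge\bar d$, parts 1 and 2 are proved.

*Exit time.* Started in a small enough well $\mathcal W_{\delta'}$, the process stays in $\mathcal W_\delta$ until time $\log^2N$ with probability tending to one. Its law at that time is within $o(1)$ of $\mu_N$. Under $\mu_N$ the exit time is exactly exponential with rate $\gamma_N$, and $\gamma_N\log^2N\to0$. $\square$

### 7.4 The QSD of the extinction problem

For one population, André and Pouzat kill the headcount process in a region from which at most $\theta$ further efficient spikes can occur. Their QSD $\mu^{\rm AP}$ has full support on the irreducible class described in [2], so it charges the well. Conditioned on the well, it is within $o(1)$ of the headcount law $\bar\mu_N$ of $\mu_N$.

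Indeed, from the well the process is not killed before $t=\log^2N$, with probability tending to one, because its activity goes on for much longer. Quasi-stationarity and Theorem 3.2 then give, uniformly in $B\subset\mathcal W_\delta$,
$$\mu^{\rm AP}(B)\ge\sum_{z\in\mathcal W_\delta}\mu^{\rm AP}(z)\,\mathbb P_z(Z_t\in B,\text{ not killed})\ge\mu^{\rm AP}(\mathcal W_\delta)\big(\bar\mu_N(B)-o(1)\big).$$
We do not prove that $\mu^{\rm AP}(\mathcal W_\delta)\to1$.

## 8 Conclusion

The two features observed in [18] fit together in this model. The linear response of a facilitating neuron has a fixed sign at all frequencies. Reciprocal connections turn this sign into an energy criterion, which separates the nondegenerate asynchronous states with exponential lifetimes from those with logarithmic ones.

A stored state also holds more than its rates. Started from a typical configuration, its headcounts relax in bounded time, while the identities of the neurons that fired recently stay informative for a time $\log N/(2g)$.

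The main question left open is global. We have not shown that $\mathcal E$ comes from a Lyapunov functional, so a reciprocal network might also have oscillating attractors far from its asynchronous states. Degenerate critical points, and a number of populations growing with $N$, are not covered either.
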